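\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pue}{P_{\rm ue}}

\begin{document}

\title{A sharp bound on the probability of undetected error for nonlinear codes of given dual distance over large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kl{\o}ve and Luo determined the largest probability of undetected error of a linear code of full support. We treat the same question for all codes, linear or not, and for every dual distance, when the alphabet is large. For fixed integers $r,s\ge1$ and all $q\ge q_0(r,s)$, we bound the probability of undetected error of every $q$-ary code of length $n$, size $q^{n-r}$ and dual distance greater than $s$. The threshold $q_0$ depends on neither the length nor the channel. The bound is met exactly by the products of an MDS code of length $r+s$ with a full space, so it is best possible for all large prime powers $q$. For $s=1$ it is the bound of Kl{\o}ve and Luo. We show that this case holds for systematic codes over every alphabet, but fails for some codes with $r=4q+2$.
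\end{abstract}

\section*{Upper bounds on $\Pue(C,p)$ for general codes $C$}

Let $Q$ be an alphabet of size $q$. An $(n,q^k;q)$ code is a subset $C$ of $Q^n$ with $q^k$ words, where $k$ is an integer. Its \emph{redundancy} is $r=n-k$. Send a uniformly chosen codeword over the $q$-ary symmetric channel with symbol error probability $p\in[0,(q-1)/q]$. Then $\Pue(C,p)$ denotes the probability that a different codeword is received.

The code has \emph{strength} $s$ if, in any $s$ positions, every $s$-tuple occurs in the same number of codewords. Equivalently, its dual distance is greater than $s$ \cite{D}. A linear code has strength 1 exactly when it has full support. For such codes the following is known \cite{KL}.

\begin{theorem}
\label{thKL}
Every linear $(n,q^{n-r};q)$ code $C$ of strength 1 satisfies
\begin{equation}
\label{kl}
\Pue(C,p)\le(1-p)^{r+1}+\frac{p^{r+1}}{(q-1)^r}-(1-p)^n .
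\end{equation}
The product of the repetition code of length $r+1$ with $Q^{n-r-1}$ attains the bound.
\end{theorem}

The proof in \cite{KL} uses a systematic generator matrix of the dual code; see \cite{K,KL2} for other bounds for linear codes. A general code has no dual code and need not have an information set. Its redundancy can be spread thinly over any number of positions, and we show in the last section that (\ref{kl}) can then fail. Our main result is that over a large alphabet this freedom does not lead to worse codes, whatever the strength.

Throughout, we write
\[\ell=r+s,\qquad \rho=1-\frac{qp}{q-1}\in[0,1].\]
An $(\ell,q^s;q)$ code of minimum distance $r+1$ is called MDS; it need not be linear.

\begin{theorem}
\label{main}
For all integers $r,s\ge1$ there is a $q_0(r,s)$ with the following property. If $q\ge q_0(r,s)$ and $C$ is an $(n,q^{n-r};q)$ code of strength $s$, of any length $n$, then
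\begin{align}
\Pue(C,p)\le{}&\sum_{i=0}^{\ell}\binom{\ell}{i}\rho^i(1-\rho)^{\ell-i}q^{\max(i,s)-\ell}\nonumber\\
&-(1-p)^n \label{bound}
\end{align}
for all $p\in[0,(q-1)/q]$. For any given $p\in(0,(q-1)/q)$, equality holds if and only if, up to the order of the positions, $C=D\times Q^{n-\ell}$ for an $(\ell,q^s;q)$ MDS code $D$.
\end{theorem}

Such a code $D$ exists for every prime power $q\ge\ell$, and for every $q$ if $s=1$ or $r=1$. For $s=1$, the binomial theorem turns (\ref{bound}) into (\ref{kl}). We do not give an explicit value of $q_0$.

The quantity $\Pue(C,p)+(1-p)^n$ is a normalized noise stability of the set $C$, and it has mostly been studied without a condition on the strength. Fu, Kl{\o}ve and Wei \cite{FKW} gave bounds for general binary codes. Yu and Tan \cite{YT} found the maximum for binary codes of redundancy 2. The closest result for large alphabets is due to Chan, Mossel and Neeman \cite{CMN}: for fixed $\rho\in(0,1)$, the quantity is at most $(\rho+o(1))^r$ as $q\to\infty$. The sum in (\ref{bound}) tends to $\rho^{r+s}$. Thus each unit of strength gains a factor $\rho$ in the limit, and Theorem~\ref{main} gives the bound with no error term, for all $p$ at once.

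Our analytic tool is global hypercontractivity, introduced by Keevash, Lifshitz, Long and Minzer \cite{KLLM}, in the form given in \cite{KLM}. Approximating a set by one that depends on few positions, and then removing the error, is a familiar plan in extremal set theory \cite{KeL}. Our conditions on the number of extensions of a pattern resemble the bounded branching factor of \cite{DFH}.

\section*{Proof of Theorem \ref{main}}

Expectations $\E$ and norms are taken with respect to the uniform measure, and $\|\cdot\|$ is the $L^2$ norm. For $h:Q^n\to\mathbb{R}$ and a set $S$ of positions, let
\[h_S=\E[h\mid x_S],\qquad h^{=S}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}h_T.\]
The functions $h^{=S}$ are orthogonal and sum to $h$ \cite{ES}, and
\begin{equation}
\label{mob}
\|h^{=S}\|^2=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\|h_T\|^2 .
\end{equation}
Put $B_j(h)=\sum_{|S|=j}\|h^{=S}\|^2$. Let $\mathrm{T}_\rho$ be the operator that multiplies $h^{=S}$ by $\rho^{|S|}$. It is the transition operator of the channel.

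Let $f=q^r\one_C$. The numbers $B_j(f)$ form the dual distance distribution of $C$. Their sum is $q^r$, and
\begin{equation}
\label{pue}
\Pue(C,p)=q^{-r}\sum_jB_j(f)\rho^j-(1-p)^n .
\end{equation}
Strength $s$ means that $f_T=1$ for $|T|\le s$. It implies $n\ge\ell$. Define
\[b_j=\binom{\ell}{j}\sum_{i=0}^j(-1)^{j-i}\binom ji q^{\max(i-s,0)}.\]
The sum in (\ref{bound}) equals $q^{-r}\sum_jb_j\rho^j$. If $C=D\times Q^{n-\ell}$ with $D$ MDS, then $B_j(f)=b_j$ by (\ref{mob}), so (\ref{bound}) is an equality.

As in \cite{KL}, we compare partial sums. We prove the following stable form of the comparison.

\begin{theorem}
\label{sums}
For all $r,s\ge1$ there are $q_0$ and $c>0$ with the following property. Let $q\ge q_0$, and let $C$ be an $(n,q^{n-r};q)$ code of strength $s$. Then there are a set $I$ of $\ell$ positions and a set $D\subseteq Q^I$, any two words of which differ in more than $r$ positions, such that
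\[\sum_{j=0}^tB_j(f)\le\sum_{j=0}^tb_j-c\,q^{t-s}\,\frac{|C\,\triangle\, C^*|}{|C|}\]
for $s<t\le\ell$, where $C^*=\{x\in Q^n\mid x_I\in D\}$.
\end{theorem}

This implies Theorem \ref{main}. Indeed, for $t\le s$ both partial sums equal 1, and for $t>\ell$ we have $\sum_{j\le t}B_j(f)\le q^r=\sum_{j\le t}b_j$. For $0<\rho<1$,
\[\sum_jB_j(f)\rho^j=(1-\rho)\sum_{t\ge0}\rho^t\sum_{j\le t}B_j(f).\]
Hence (\ref{bound}) follows from (\ref{pue}), and at the endpoints by continuity. Equality at an interior point forces $C=C^*$. Then $|D|=q^s$, and so $D$ is MDS.

Theorem \ref{sums} needs three lemmas. The first shows that small values of the marginals $h_S$ contribute little to $B_t(h)$. It is important that the bound is proportional to $\E h$.

\begin{lemma}
\label{light}
Let $0\le a<t$ be integers, let $\kappa>0$, and let $q$ be large in terms of $r,t,\kappa$. Suppose that $0\le h\le q^r$ and that $h_T\le1$ for $|T|\le a$. Then, for $q^{-1/3}\le\eta\le1$,
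\[\sum_{|S|=t}\E\bigl[(h^{=S})^2\,\one\{h_S\le\eta q^{t-a}\}\bigr]\le\eta\,q^{t-a+\kappa}\,\E h .\]
In particular, $B_t(h)\le q^{t-a+\kappa}\,\E h$.
\end{lemma}

\begin{IEEEproof}
We have $h_S\le q^{|S|-a}$ for $|S|\ge a$, so the last statement is the case $\eta=1$. We use induction on $t$, for all $a<t$ together. Implied constants may depend on $r,t,\kappa$.

Write the left side as $q^{t-a}Z$; we may assume $Z>0$. For $|S|=t$, put
\[\varphi_S=q^{a-t}h^{=S}\,\one\{h_S\le\eta q^{t-a}\},\qquad G_S=(\varphi_S)^{=S},\]
where the subscripts on $\varphi$ and $G$ are only labels. Let $G=\sum_SG_S$. Then
\[|\varphi_S|=O(\eta),\qquad \E[hG]=Z,\qquad \|G\|^2\le Z/q .\]
For $|T|=j\le t$ and $y\in Q^T$, let
\[v_T(y)^2=\sum_{S\supseteq T}\|G_S(y,\cdot)\|^2 .\]
If $j=0$, then $v_T=\|G\|$. If $j=t$, then $v_T(y)=O(\eta)$.

Let $0<j<t$. Subtracting the mean in each variable of $T$ forms a linear combination of restrictions $x_T=y'$. Its coefficients do not depend on $S$ and have total absolute value at most $2^j$. Using this once for $G_S$ and once for $h^{=S}$, we get
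\[v_T(y)^2\le16^jq^{2a-2t}\max_{y'}B_{t-j}\bigl(h(y',\cdot)\bigr).\]
If $j\le a$, then $h(y',\cdot)$ satisfies the hypothesis with $a-j$ in place of $a$. If $j>a$, then $q^{a-j}h(y',\cdot)$ satisfies it with $0$ in place of $a$. In both cases, induction with $\kappa=1/3$ gives
\[v_T(y)^2=O\bigl(q^{\max(a,j)-t+1/3}\bigr)=O(\eta^2).\]
Thus $\gamma=\max_{T,y}v_T(y)$ satisfies
\[\|G\|\le\gamma=O\bigl(\max(\eta,\sqrt{Z/q})\bigr).\]

We now use \cite[Theorem 1.4]{KLM}, which states the following for any finite product probability space. Let $m\ge2$ and $R\ge1$. If every restriction of $F$ that fixes $j$ variables has $L^2$ norm at most $R^j\|F\|$, for all $j$, then $\|\mathrm{T}_\sigma F\|_m\le\|F\|$ for $\sigma=(\log m)/(32Rm)$.

Fix the variables in a set $U$, and group the terms of $G$ by $S\cap U$. The terms in each group are orthogonal, so the restriction of $G$ has norm at most $2^{|U|}\gamma$. Hence the cited theorem applies to $\gamma\pm G$ with $R=3$. Take $m$ even and average the two resulting bounds on the $m$th moment. The odd powers of $G$ cancel, and
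\[\gamma^m+\sigma^{tm}\,\E G^m\le(\gamma^2+\|G\|^2)^{m/2}.\]
Therefore $\E G^m=O(\gamma^{m-2}Z)$ for fixed $m$. H\"older's inequality gives $Z^m\le(\E h)^{m-1}q^r\,\E G^m$, and so
\[Z^{m-1}=O\bigl((\E h)^{m-1}q^r\gamma^{m-2}\bigr).\]
Choose $m\ge2r+4$ with $(r+1)/(m-1)<\kappa$. If $Z>q\eta^2$, then $\E h\le1$ yields $Z^{m/2}=O(q^{r+1-m/2})=o(1)$. This is impossible since $q\eta^2\ge1$. Hence $\gamma=O(\eta)$, and $Z=O(\eta\,q^{(r+1)/(m-1)}\,\E h)$.
\end{IEEEproof}

\medskip
The second lemma will count the large marginals at a single word. In an $(s+1)$-uniform hypergraph, a \emph{$t$-clique}, for $t>s$, is a set of $t$ vertices all of whose $(s+1)$-subsets are edges. A \emph{chain} is a sequence of edges, each containing a vertex that lies in none of the earlier ones.

\begin{lemma}
\label{clique}
Let $r,s\ge0$, $t>s$ and $|I|\le r+s$. Let $H$ be an $(s+1)$-uniform hypergraph with no chain of length $r+1$ whose first edge is not contained in $I$. Then $H$ has at most $\binom{r+s}t$ $t$-cliques. If equality holds and $t\le r+s$, then the edges of $H$ are exactly the $(s+1)$-subsets of one set of size $r+s$.
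\end{lemma}

\begin{IEEEproof}
If $r=0$, there are no edges. If $s=0$, there are at most $r$ edges, and both claims are clear. Now let $r,s\ge1$, assume that $H$ has an edge, and use induction on $r+s$.

Remove the isolated vertices from $H$ and from $I$. Choose any $v\in I$ if $I\ne\emptyset$, and any vertex $v$ otherwise. Then $|I\setminus\{v\}|\le r+s-1$. A chain avoiding $v$ can be prolonged by an edge through $v$. Hence $H-v$ satisfies the hypothesis for $r-1$, $s$ and $I\setminus\{v\}$. The link $\{e\setminus\{v\}\mid v\in e\in H\}$ satisfies it for $r$, $s-1$ and $I\setminus\{v\}$. So the number of $t$-cliques is at most
\[\binom{r+s-1}t+\binom{r+s-1}{t-1}=\binom{r+s}t .\]

Suppose that equality holds and $t\le r+s$. By induction, for each allowed $v$ the link is complete on a set $J_v\setminus\{v\}$, where $v\in J_v$ and $|J_v|=r+s$. If some $J_v$ is not contained in $I$, then it is the union of a chain of length $r$ whose first edge is not contained in $I$. This chain cannot be prolonged, so all edges lie in $J_v$. Otherwise $J_v=I$ for all $v\in I$. An edge not contained in $I$ would then be disjoint from $I$ and would start a chain of length $r+1$. In both cases all edges lie in one set of size $r+s$, and the number of cliques forces $H$ to be complete on it.
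\end{IEEEproof}

\medskip
The third lemma will locate the set $I$. A \emph{pattern} is a pair $\alpha=(J,w)$ with $w\in Q^J$. It has support $J$ and size $|J|$, and its \emph{subpatterns} are the pairs $(T,w_T)$ with $T\subseteq J$. A word $x$ \emph{matches} $\alpha$ if $x_J=w$. We write $[\alpha]$ for the set of such words.

For $r,s\ge1$, an \emph{$s$-system} is a family $\cF$ of patterns of size $r+s$ such that
\begin{itemize}
\item each pattern of size $s$ is a subpattern of at most one member;
\item each pattern of size $j<s$ is a subpattern of at most $2q^{s-j}$ members.
\end{itemize}
Its \emph{density} is $\mu=q^{-s}|\cF|\le2$. Let $\mu_J\le1$ be the density of the members with support $J$. For a member $\alpha=(J,w)$, let $R_\alpha(x)$ count the subpatterns of members that have size $s$, have support not contained in $J$, and are matched by $x$. Put
\[\Gamma=\Gamma(\cF)=q^{-s}\sum_{\alpha\in\cF}\E\bigl[R_\alpha\mid[\alpha]\bigr].\]

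From now on, implied constants depend only on $r$ and $s$, and $z_+=\max(z,0)$.

\begin{lemma}
\label{system}
Every $s$-system satisfies $\mu\le1+\Gamma$ and
\[1-\max_J\mu_J=O\bigl(\Gamma+(1-\mu)_+\bigr).\]
\end{lemma}

\begin{IEEEproof}
Suppose that two members $(J,w)$ and $(J',w')$ agree on a set $W\subseteq J\cap J'$ with
\begin{equation}
\label{W}
|J\cap J'|-r\le|W|<s .
\end{equation}
Then $J'$ has a subset $T$ of size $s$ with $T\cap J=W$. Through the subpattern $(T,w'_T)$, this ordered pair contributes at least $q^{|W|-2s}$ to $\Gamma$. Different pairs contribute different terms.

\emph{a) Each $\mu_I$ is close to 0 or 1.}
Order the positions in any way, and let $T_J$ consist of the first $s$ elements of $J$. Let $Z(x)$ count the members $(J,w)$ that agree with $x$ on $T_J$. Then $\E Z=\mu$.

Two distinct members are both counted with probability $q^{|W|-2s}$ if they agree on $W=T_J\cap T_{J'}$, and never otherwise. Agreement implies $|W|<s$. Also, $W$ misses at most the last $r$ elements of $J\cap J'$. So (\ref{W}) holds, $\E[Z(Z-1)]\le\Gamma$, and
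\begin{equation}
\label{var}
\E(Z-1)^2\le\Gamma+1-\mu .
\end{equation}
In particular, $\mu\le1+\Gamma$. Put $\xi=\Gamma+(1-\mu)_+$.

Let $|I|=\ell$, let $U\subset I$ have size $s-1$, and take distinct $i,j\in I\setminus U$. Compare an order that begins with $U,i,j$ and the order obtained from it by exchanging $i$ and $j$. Only members whose support contains $U\cup\{i,j\}$ are affected. Let $qP(y)$ be the number of these with $w_U=y$. Let $qP'(y)$ be the number of members with support $I$ and $w_U=y$.

Given $x_U=y$, the difference of the two counts $Z$ is an indicator function of $x_i$ minus an indicator function of $x_j$, each of mean $P(y)$. By (\ref{var}), $2\,\E[P(1-P)]\le4\xi$. Taking $W=U$ in (\ref{W}) gives $\E[P'(P-P')]\le\Gamma$. Since $P'\le P\le1$, we obtain
\[\E[P'(1-P')]\le3\xi .\]

Fix $T\subset I$ of size $s$. Consider the indicator function on $Q^T$ of the words $w_T$ with $(I,w)\in\cF$. Its mean is $\mu_I$. We have just shown that its expected variance in any one variable is at most $3\xi$. The Efron--Stein inequality \cite{ES} bounds the variance by the sum of these $s$ terms, so
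\begin{equation}
\label{dich}
\mu_I(1-\mu_I)\le3s\xi .
\end{equation}

\emph{b) Some $\mu_J$ is not small.}
We claim that if $\mu\ge\mu_0>0$, then $\Gamma$ or $\max_J\mu_J$ is $\Omega(1)$, that is, at least a positive constant depending only on $r,s,\mu_0$. We use induction on $s$. For $s=1$, (\ref{W}) holds with $W=\emptyset$ whenever $J\ne J'$. Hence $\Gamma\ge\mu(\mu-\max_J\mu_J)$, which proves the claim.

Let $s\ge2$, and suppose that all supports contain a set $K$ with $|K|\le1$. Suppose first that no position outside $K$ lies in more than a fraction $1/(2\ell)$ of the members. Then at least half of all ordered pairs have $J\cap J'=K$, and $W=\emptyset$ gives $\Gamma\ge\mu^2/2$.

Otherwise, let $i\notin K$ lie in a larger fraction. For $a\in Q$, take the members with $i\in J$ and $w_i=a$, and delete position $i$. They form an $(s-1)$-system $\cF_a$, and $\Gamma(\cF)\ge q^{-1}\sum_a\Gamma(\cF_a)$. The densities of these systems are at most 2 and have average at least $\mu_0/(2\ell)$. So $\Omega(q)$ of them have density at least $\mu_0/(4\ell)$, and we apply induction to each of those. We conclude that either $\Gamma=\Omega(1)$, or there is a subfamily of density $\Omega(1)$ in which the support contains $i$ and is determined by $w_i$.

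Apply this argument with $K=\emptyset$, and then to the resulting subfamily with $K=\{i\}$. Passing to a subfamily does not increase $\Gamma$. Unless $\Gamma=\Omega(1)$, we get a subfamily of density $\mu'=\Omega(1)$ in which the support is determined by $w_i$ and also by $w_{i'}$, where $i'\ne i$.

In this subfamily, let the support $J$ occur with $a_J$ values of $w_i$ and $a'_J$ values of $w_{i'}$. Then $\sum_J a_J\le q$, $\sum_J a'_J\le q$ and $\mu'_J\le2a_Ja'_J/q^2$. By the Cauchy--Schwarz inequality, $\sum_J\sqrt{\mu'_J}\le\sqrt2$. Hence $\max_J\mu'_J\ge\mu'^2/2$, and the claim follows.

If $\xi$ is below a suitable constant, then b) with $\mu_0=1/2$ gives $\max_J\mu_J=\Omega(1)$, and (\ref{dich}) proves the lemma. For larger $\xi$ the assertion is trivial.
\end{IEEEproof}

\section*{Proof of Theorem \ref{sums}}

All $o(\cdot)$ terms refer to $q\to\infty$ and are uniform in $n$ and $C$. Let $X$ be a uniformly chosen codeword, and write $P_C$ and $\E_C$ for probability and expectation with respect to $X$. For $A\subseteq Q^n$, put $V(A)=|A|/|C|$, so that $P_C(A)\le V(A)$. For $|S|\ge s$, let
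\[\omega_S(x)=q^{s-|S|}f_S(x)=q^sP_C(X_S=x_S).\]
For any $T\subseteq S$ of size $s$, this is the probability that $X_S=x_S$ given $X_T=x_T$. Hence $\omega_S\le1$, and $\omega_S$ decreases as $S$ grows. For a pattern $\alpha$, write $\omega(\alpha)=q^sP_C([\alpha])$.

\medskip
\emph{Step 1: the choice of $I$.}
Call a pattern $\alpha$ of size $\ell$ a \emph{block} if $\omega(\alpha)\ge0.9$. Note that $V([\alpha])=q^{-s}$. We show that the blocks form an $s$-system.

If some word matches two distinct blocks, then they have different supports and agree on their $u$ common positions, and
\begin{equation}
\label{inter}
V([\alpha]\cap[\alpha'])=q^{-s-(\ell-u)}\le q^{-s-1}.
\end{equation}
Two blocks with a common subpattern of size $s$ would have $P_C([\alpha]\cap[\alpha'])\ge0.8q^{-s}$. This contradicts (\ref{inter}).

For $j<s$ we use downward induction. Suppose that $2q^{s-j}$ blocks have a common subpattern of size $j$, and let $\alpha$ be one of them. For $j\le u<s$, only $O(q^{s-u})$ of the others have $u$ positions in common with $\alpha$ and agree with it there. By (\ref{inter}), summing over these blocks gives
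\begin{equation}
\label{overlap}
\sum_{\alpha'\ne\alpha}V([\alpha]\cap[\alpha'])=O(q^{-s-1}).
\end{equation}
So $X$ matches one of the chosen blocks with probability at least $2q^{-j}(0.9-o(1))$. But it matches their common subpattern with probability $q^{-j}$, a contradiction. Thus the blocks form an $s$-system, and (\ref{overlap}) also holds with the sum taken over all blocks.

Let $\mu,\mu_J,\Gamma$ refer to this system. Choose a set $I$ of size $\ell$ with $\mu_I$ maximal, and put
\begin{align*}
\delta&=1-\E_C\,\omega_I,\\
d_0&=P_C(X\mbox{ matches no block}),\\
d_1&=q^{-s}\sum_{{\rm blocks}\ \alpha}(1-\omega(\alpha)).
\end{align*}
We claim that
\begin{equation}
\label{delta}
\delta=O(d_0+d_1).
\end{equation}

Fix any $\ell+s$ or fewer symbols of a word and choose the others uniformly. The expected number of subpatterns of blocks of size $s$ that the word matches is $O(1)$. Indeed, consider those whose support meets the fixed positions in a given set of size $j$. Only $O(q^{s-j})$ of them agree with the fixed symbols, and each is matched with probability $q^{j-s}$.

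It follows that $\E[R_\alpha^2\mid[\alpha]]=O(\E[R_\alpha\mid[\alpha]])$ for every block $\alpha$. By the Cauchy--Schwarz inequality,
\[\Gamma=O\Bigl(\sum_\alpha V\bigl(\{x\in[\alpha]\mid R_\alpha(x)\ge1\}\bigr)\Bigr).\]
Of two blocks matched by the same word, at least one has support different from $I$. By (\ref{overlap}), words matching several blocks therefore contribute $O((\mu-\mu_I)/q)$ to the sum.

Let $A$ be the set of the other words that contribute. Each of them matches exactly one block, and matches a subpattern of size $s$ of another block. Hence $P_C(A)\le\binom\ell s d_1$. Also $V(A)-P_C(A)\le d_1$, since $A$ is covered by the sets $[\alpha]$. Thus
\[\Gamma=O\bigl(d_1+(\mu-\mu_I)/q\bigr).\]
We have $1-\mu\le d_0$. By Lemma \ref{system}, both $1-\mu_I$ and $\mu-\mu_I$ are $O(\Gamma+d_0)$. For large $q$, it follows that $\Gamma$ and $1-\mu_I$ are $O(d_0+d_1)$. Finally, summing over the blocks with support $I$ gives
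\[\E_C\,\omega_I\ge q^{-s}\sum\omega(\alpha)^2\ge\mu_I-2d_1 .\]
This proves (\ref{delta}).

\medskip
\emph{Step 2: the positions outside $I$.}
Let $D$ be the set of $w\in Q^I$ with $\omega_I(w)>1/2$. No two words of $D$ agree in $s$ positions, so they differ in more than $r$. It also follows that $f^*=q^r\one_{C^*}$ satisfies $f^*_T\le1$ for $|T|\le s$. Write
\[f=f^*+g-h,\qquad g=q^r\one_{C\setminus C^*},\quad h=q^r\one_{C^*\setminus C}.\]
Both $g$ and $h$ satisfy the hypothesis of Lemma \ref{light} with $a=s$. Moreover,
\begin{align*}
\E g&=P_C(\omega_I\le1/2)\le2\delta,\\
\E h&=q^{-s}\sum_{w\in D}(1-\omega_I(w))\le2\delta .
\end{align*}
Hence $|C\triangle C^*|\le4\delta|C|$. If $\delta=0$, then $C=C^*$ and $B_j(f)=b_j$ for all $j$. We assume from now on that $\delta>0$.

Put $\varepsilon=1/(4r+4)$ and $\eta=q^{-\varepsilon}$. We use Lemma \ref{light} with $\kappa=\varepsilon/2$. If $S\not\subseteq I$, then $f^{=S}=g^{=S}-h^{=S}$. So for $s<j\le\ell$,
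\begin{equation}
\label{out}
\sum_{|S|=j,\ S\not\subseteq I}\|f^{=S}\|^2\le8\delta q^{j-s+\varepsilon/2}.
\end{equation}
For these $S$ we also have $g_S\le f_S$ and $h_S\le f^*_S\le q^{j-s-1}$. Therefore
\begin{equation}
\label{outlight}
\sum_{|S|=j,\ S\not\subseteq I}\E\bigl[(f^{=S})^2\one\{\omega_S\le\eta\}\bigr]\le8\delta q^{j-s-\varepsilon/2}.
\end{equation}

Call a pattern $\alpha$ of size $s+1$ \emph{heavy} if $\omega(\alpha)>\eta$. For $|S|=s+1$ we have $f^{=S}=f_S-1$. So a heavy pattern contributes at least $(\eta q/2)^2q^{-s-1}$ to $B_{s+1}(f)$. We obtain two bounds for large $q$.
\begin{itemize}
\item[(i)] At most $\delta q^{s+3\varepsilon}$ heavy patterns have support not contained in $I$.
\item[(ii)] A pattern $(T,y)$ of size $j\le s$ is a subpattern of at most $q^{s-j+3\varepsilon}$ heavy patterns.
\end{itemize}
The first follows from (\ref{out}). For the second, Lemma \ref{light} with $a=s-j$ gives $B_{s+1-j}(f(y,\cdot))\le q^{1+\varepsilon/2}$. Each of the heavy patterns in question contributes at least $(\eta q/2)^2q^{j-s-1}$ to the left side.

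\medskip
\emph{Step 3: the heavy patterns of one word.}
For a word $x$, let $H(x)$ be the hypergraph whose edges are the supports of the heavy patterns that $x$ matches. Let $\nu(x)$ count the chains of length $r+1$ in $H(x)$ whose first edge is not contained in $I$.

Let $x$ be uniform in $Q^n$. By (i), the expected number of first edges is at most $\delta q^{-1+3\varepsilon}$. Each later edge has some number $j\le s$ of positions in the union of the earlier ones. Given the symbols in that union, (ii) shows that the expected number of choices for it is $O(q^{-1+3\varepsilon})$. Since $f\le q^r$,
\begin{equation}
\label{nu}
\E_C\,\nu=O\bigl(\delta q^{r+(r+1)(-1+3\varepsilon)}\bigr)=O(\delta q^{-1/4}).
\end{equation}

If $\nu(x)\ge1$, then $H(x)$ has $O(\nu(x))$ cliques of size at most $\ell$. To see this, note first that $I$ contains $O(1)$ cliques. Any other such clique is the union of a chain of length at most $r$ whose first edge is not contained in $I$. If every such chain can be prolonged to length $r+1$, then each of these cliques lies in the union of a chain counted by $\nu(x)$. If one cannot, then $H(x)$ has at most $r(s+1)$ vertices that are not isolated. Both cases give the assertion.

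Now fix $t$ with $s<t\le\ell$, and put $N=\binom\ell t$,
\[u(x)=\sum_{|S|=t}\omega_S(x)\one\{\omega_S(x)>\eta\},\quad \Delta=\E_C(N-u)_+ .\]
Every set $S$ that contributes to $u(x)$ is a clique of $H(x)$. If $\nu(x)=0$, then $u(x)\le N$ by Lemma \ref{clique}. Otherwise $u(x)=O(\nu(x))$. By (\ref{nu}),
\begin{equation}
\label{Eu}
\E_C\,u=N-\Delta+o(\delta).
\end{equation}

Suppose that $\nu(x)=0$, and that either $u(x)\ge N-0.1$ or $x$ matches a block. Then $H(x)$ has $N$ cliques of size $t$. By Lemma \ref{clique}, it is the complete hypergraph on one set $J$ of size $\ell$. In particular, $x$ matches at most one block. Condition on $X_T=x_T$ for a set $T\subset J$ of size $s$. The $t$-subsets of $J$ containing $T$ cover $J$, so the union bound gives
\[1-\omega_J(x)\le\sum_{S\subseteq J,\ |S|=t}(1-\omega_S(x))\le N-u(x).\]

Consequently, a word with $\nu(x)=0$ that matches no block has $N-u(x)>0.1$. If it matches a block $\alpha$, then $1-\omega(\alpha)\le N-u(x)$. A word with $\nu(x)\ge1$ matches $O(\nu(x))$ blocks. Hence
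\begin{align*}
d_0&\le10\Delta+o(\delta),\\
d_1&\le2\sum_\alpha(1-\omega(\alpha))P_C([\alpha])\le2\Delta+o(\delta).
\end{align*}
By (\ref{delta}), there is a constant $c_1>0$ such that, for large $q$,
\begin{equation}
\label{gap}
\Delta\ge c_1\delta .
\end{equation}

\medskip
\emph{Step 4: summation.}
Write $\E_C\,u=u_1+u_2$, where $u_1$ comes from the sets $S\subseteq I$. For $T\subseteq I$ with $|T|\ge s$ we have
\[\|f_T\|^2=q^{|T|-s}\,\E_C\,\omega_T,\qquad1-\delta\le\E_C\,\omega_T\le1 .\]
In particular $P_C(\omega_T\le\eta)\le2\delta$, and so
\[\sum_{S\subseteq I,\ |S|=t}\E_C\,\omega_S=u_1+o(\delta).\]
Thus $u_1\ge N-O(\delta)$, and (\ref{Eu}) gives $u_2=O(\delta)$.

Sum (\ref{mob}) over the sets $S\subseteq I$ with $|S|\le t$. If every $\E_C\,\omega_T$ were 1, the result would be $\sum_{j\le t}b_j$. The sets $T$ of size $t$ have coefficient 1, and the smaller sets change the result by $O(\delta q^{t-s-1})$. Therefore
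\[\sum_{S\subseteq I,\ |S|\le t}\|f^{=S}\|^2=\sum_{j\le t}b_j+q^{t-s}\bigl(u_1-N+o(\delta)\bigr).\]

If $|S|=t$ and $\omega_S(x)>\eta$, then
\[f^{=S}(x)=f_S(x)+O(q^{t-s-1})=(1+o(1))f_S(x).\]
The terms of this kind with $S\not\subseteq I$ contribute $(1+o(1))q^{t-s}u_2$ to $B_t(f)$. The remaining terms of size $t$ are bounded by (\ref{outlight}). Those of smaller size vanish or are bounded by (\ref{out}). Since $u_2=O(\delta)$,
\[\sum_{S\not\subseteq I,\ |S|\le t}\|f^{=S}\|^2=q^{t-s}\bigl(u_2+o(\delta)\bigr).\]
Adding the two sums and using (\ref{Eu}) and (\ref{gap}), we get
\[\sum_{j\le t}\bigl(B_j(f)-b_j\bigr)=q^{t-s}\bigl(-\Delta+o(\delta)\bigr)\le-\frac{c_1}2\,\delta q^{t-s}\]
for large $q$. Since $|C\triangle C^*|\le4\delta|C|$, this proves Theorem \ref{sums}. \hfill$\blacksquare$

\section*{On the size of the alphabet}

For $s=1$ we show that a condition on $q$ is needed, and that it is needed only for codes that are not systematic. A code is \emph{systematic} if, up to the order of the positions, it consists of the words $(x,h_1(x),\ldots,h_r(x))$ with $x\in Q^k$, for arbitrary functions $h_j:Q^k\to Q$.

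\begin{theorem}
\label{small}
{\rm a)} For every $q\ge2$ and $r\ge1$, the bound (\ref{kl}) holds for all systematic codes of strength 1 and redundancy $r$.

{\rm b)} For every sufficiently large $q$ divisible by 4, there is a code of strength 1, size $q^4$ and redundancy $4q+2$ that violates (\ref{kl}) for all $p<(q-1)/q$ sufficiently close to $(q-1)/q$.
\end{theorem}

\begin{IEEEproof}
a) Let $Y$ and $Y'$ be the information parts of the sent and received words. Each $h_j$ takes all values equally often. Expanding the indicator functions of its level sets gives
\[\Pr\bigl(h_j(Y)=h_j(Y')\bigr)\le\frac1q+\rho\Bigl(1-\frac1q\Bigr)=1-p .\]
Let $Z_j=1-p$ if $h_j(Y)=h_j(Y')$, and $Z_j=p/(q-1)$ otherwise. The probability of receiving a codeword is $\E[Z_1\cdots Z_r]$. Since $p/(q-1)\le1-p$, H\"older's inequality gives
\[\E[Z_1\cdots Z_r]\le\max_j\E Z_j^r\le(1-p)^{r+1}+\frac{p^{r+1}}{(q-1)^r}.\]

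b) Let $Q=\mathbb{Z}_q$ and $m=4q+5$. Let $A\subset Q^m$ consist of the zero word and any $4q^2-1$ words of weight one. Let $C$ consist of the words
\[(b,x)+(a,a,\ldots,a),\]
where $0\le b<q/4$, $x\in A$ and $a\in Q$. It has strength 1, size $q^4$ and redundancy $r=m-3=4q+2$.

For a uniformly chosen codeword $X$ and positions $i\ne j$, put $e_{ij}=\Pr(X_i\ne X_j)$. Then
\begin{align*}
\|f^{=\{i,j\}}\|^2&=q\sum_{d\in Q}\Pr(X_i-X_j=d)^2-1\\
&\ge(q-1)\Bigl(1-\frac{q\,e_{ij}}{q-1}\Bigr)^2 .
\end{align*}
Over the pairs among the last $m$ positions, the average of $e_{ij}$ is at most $2/m$. By convexity, these pairs contribute to $B_2(f)/(q-1)$ at least
\[\binom m2\Bigl(1-\frac{2q}{(q-1)m}\Bigr)^2=\binom m2-2m-4+o(1).\]
For each of the $m$ pairs containing the first position, there are $q/4$ differences $d$ of probability $(4-o(1))/q$. So $\|f^{=\{i,j\}}\|^2\ge3-o(1)$ for these pairs. In total,
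\[\frac{B_2(f)}{q-1}\ge\binom m2-2m+8-o(1).\]
On the other hand,
\[\frac{b_2}{q-1}=\binom{r+1}2=\binom m2-2m+3 .\]
Hence $B_2(f)>b_2$ for large $q$, while $B_0(f)=b_0$ and $B_1(f)=b_1$. By (\ref{pue}), the bound fails for all small $\rho>0$.
\end{IEEEproof}

Thus the least possible $q_0(r,1)$ exceeds $(r-2)/4$ for infinitely many $r$. Our proof requires a much larger alphabet, and the true growth of $q_0(r,s)$ remains open.

\end{document}
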